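# The Exact Trade-off Between Size and Computation for Memorization with Conditional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional ReLU networks can memorize $n$ patterns while executing only $O(\log n)$ neurons and gates per input. We determine how many weights such savings require, including the leading constant. Suppose that the patterns are $\delta$-separated and have binary labels, and that each may execute $\tau=\alpha\log_2(1/\delta)$ neurons and gates, where $\log n\ll\tau\ll n$. We show that $\frac12(1-\alpha)_+\,n+o(n)$ weights are necessary and sufficient in the worst case. Thus the number of weights per pattern falls linearly with the budget and vanishes precisely at $\tau=\log_2(1/\delta)$. If a fraction $\eta$ of errors is allowed, the optimal constant is $\frac12(1-2\eta)(1-\alpha)_+$ for a per-input budget and $\frac12(1-2\eta-\alpha)_+$ for an average budget. Plain ReLU trees attain these bounds, and neither merging branches nor multiplying signals improves them. Our construction omits a fraction $\alpha$ of the digits of each stored pattern and recovers them from the input during recall.

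## 1 Introduction

### 1.1 Conditional Computation

Architectures such as mixtures of experts [2] and early-exit networks [3] store many weights but use few of them on each input. Koyuncu [1] studied this idea through memorization. In fixed dimension, he showed that $O(\log n)$ operations per input suffice to recall $n$ patterns, and that $\Omega(\log n)$ comparisons are necessary. His network has $\Theta(n)$ weights. He asked whether a much smaller network can perform equally well, and what changes if only the sum of the costs over the dataset is constrained.

### 1.2 Memorization Capacity

Sontag [4] proved that an architecture fitting all binary labelings of all sets of $n$ distinct points needs $(n-1)/2$ parameters. Fewer suffice for points in the unit ball at mutual distance at least $\delta$. Building on [5], Vardi, Yehudai, and Shamir [6] obtained $O(\sqrt{n\log n})$ weights in fixed dimension when $1/\delta$ is polynomial in $n$. Yang and Yang [7] obtained $O(\sqrt{n\log(1/\delta)})$ when $\log(1/\delta)=o(n)$.

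The closest earlier converse is due to Siegel [8], who proved that $n/6$ parameters are needed when $\delta<e^{-cn}$. His argument charges for every neuron of the network, whether or not it is used. None of these results determines the size required under a budget on conditional computation.

### 1.3 Scope, Main Results, and Organization

Let the cost of an input be the number of neurons and gates that it executes. This is the number of comparisons, the resource counted in the converse proof of [1]. For a budget $\tau=\alpha\log_2(1/\delta)$ with $\log n\ll\tau\ll n$, we show that the optimal number of weights per pattern is as follows, up to $o(1)$.

| | Perfect recall | At most $\eta n$ errors |
|---|---|---|
| Every input costs at most $\tau$ | $\frac12(1-\alpha)_+$ | $\frac12(1-2\eta)(1-\alpha)_+$ |
| The costs sum to at most $n\tau$ | $\frac12(1-\alpha)_+$ | $\frac12(1-2\eta-\alpha)_+$ |

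Sontag's constant $\frac12$ is the endpoint $\alpha=0$. The two constraints are equivalent to first order for perfect recall, but they differ once errors are allowed.

Section 2 gives the model. Section 3 presents a compression method, which Section 4 uses for achievability. Section 5 proves the converse, and Section 6 concludes. The appendices contain the remaining proofs.

Several ingredients are known. The construction uses projection and bucketing [5, 6], folding and digit extraction [9, 10], tables with about the square root of their length in neurons [11], and Cartesian trees [12]. The converse uses close pairs of oppositely labeled points, as in [4, 8], and the polynomial description of computations from [15]. The new steps are a decoder that combines compressed weights with digits of the input, and a count that charges each executed unit exactly one bit.

**Notation:** Logarithms have base 2, and $n\ge2$. We write $\phi(z)=z_+=\max\{0,z\}$. Constants in $O(\cdot)$ are absolute unless a dependence is indicated, as in $O_h(\cdot)$.

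## 2 System Model

### 2.1 Conditional and Feedforward Networks

A *neuron* computes $\phi(\beta_0+\sum_j\beta_jv_j)$ from inputs and earlier variables. Its *weights* are its nonzero coefficients, including the bias, and it has at least one. A *gate* compares a variable with a constant and branches on the result. We consider three classes of nonempty networks, of which the first two are those of [1].

- A **tree network** is a rooted binary tree. Each vertex holds a list of neurons, which may read any variable defined earlier on the path from the root. Each internal vertex ends with a gate, and each leaf names an output variable.
- A **feedforward network** has no gates and may have skip connections.
- A **general network** is a program with an acyclic flow chart, so branches may merge. Besides neurons and gates, it may use affine units, which are neurons without $\phi$, and product units $v\leftarrow v_1v_2$.

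### 2.2 Measuring Size and Cost

The *size* of a network is its number of weights, where each gate and each product unit counts as one weight.

In a tree or general network, the *cost* of an input is the number of neurons, gates, and product units executed. Affine units cost nothing. In a feedforward network, the cost is the number of *active* neurons, meaning those with a weight on a nonzero signal. Here a bias is a weight on the constant signal 1.

### 2.3 The Memorization Task

Put $b=\log(1/\delta)>0$ and $\alpha=\tau/b$. A *dataset* consists of $n$ points in the unit ball of $\mathbb R^p$, at mutual distance at least $2^{-b}$, with labels in $\{0,1\}$. A point is *recalled* if the output equals its label.

Fix a class of networks and $\eta\in[0,\frac12]$. Let $W_{\rm per}$ be the least $W\ge0$ such that every dataset has a network of size at most $W$ that recalls all but at most $\eta n$ points and costs at most $\tau$ on each point. Define $W_{\rm sum}$ in the same way, requiring only that the $n$ costs sum to at most $n\tau$. Both the architecture and the weights may depend on the dataset. We work in the range

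$$C\log n\le\tau\le n/C,\qquad p\le n/C,\tag{1}$$

where $C$ is a large constant.

## 3 Compressing Real Numbers into Fewer Weights

Many numbers can be packed into one weight by concatenating their digits. Unpacking them takes about one neuron per binary digit, which is too expensive when $\tau<b$. We instead store numbers up to an error whose digits occupy a prescribed fraction of the positions.

**Theorem 1.** *Let $1\le k<h$ and $N\ge2$ be integers. Put $a=h-k$, $H=N^a$, and $Q=N^h$. There is a matrix $A\in\mathbb R^{h\times k}$ such that every $e\in[-2h,2h]^h$ can be written as*

$$e=A\theta+\sum_{t\ge0}\frac{d_t}{HQ^t},\tag{2}$$

*where $\theta\in\mathbb R^k$, $\|\theta\|_\infty\le8h^2$, $d_t\in\mathbb Z^h$, and $\|d_t\|_\infty\le3h^2H$.*

*Proof.* (Sketch) We find a linear map $P:\mathbb R^h\to\mathbb R^a$ under which the admissible vectors $d/H$ cover a fixed cube to accuracy $2/Q$. We expand $Pe$ greedily in base $Q$ and let the columns of $A$ span the kernel of $P$. Appendix A gives the full proof. ∎

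The representation is in the spirit of analog compression [13]. The error has about $\log H$ binary digits in each block of $\log Q$ positions, a fraction $a/h$. Sums of a few such errors, shifted by whole blocks, have the same form. This last property is familiar from real interference alignment [14].

## 4 Memorization with Small Size and Low Cost

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $C$ such that the following holds under (1). For every dataset and integer $0\le n'\le n$, there are both a tree network and a feedforward network of size at most*

$$\tfrac12(1-\alpha)_+\,n'+\varepsilon n$$

*with these properties:*

1. *A set of $n'$ points is recalled at cost at most $\tau$ each.*
2. *Each other point costs at most an absolute constant $c_0$, and at least half of these points are recalled.*

*The tree network performs $O(p)+O_\varepsilon(\tau)$ arithmetic operations per input.*

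*Proof.* (Sketch) Project the points to a line and divide them into groups of $2h$ consecutive points. To locate an input within its group, it suffices to know every second point. We call these $h$ points *anchors* and compress them into $k\approx(1-\alpha)h$ weights by Theorem 1.

Suppose that the input $u$ is close to the anchor $e_j$. Then $u-(A\theta)_j$ is close to the $j$th component of the series in (2). We can therefore read the missing digits from the input itself. Since only a fraction $\alpha$ of the positions is occupied, reaching accuracy $2^{-b}$ costs about $\alpha b$ neurons.

The difficulty is that the appropriate anchor is not known in advance, and we cannot afford to try several. We store rescaled differences between anchors along a hierarchical clustering of the group. When the search moves to a new anchor, all digits already read remain valid. Appendix B gives the full proof. ∎

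**Corollary 1.** *For every $\varepsilon\in(0,1)$ there is $C$ such that, under (1) and in all three classes,*

$$W_{\rm per}\le\tfrac12(1-2\eta)(1-\alpha)_+\,n+2\varepsilon n,\qquad W_{\rm sum}\le\tfrac12(1-2\eta-\alpha)_+\,n+2\varepsilon n.$$

*Proof.* If $b<\tau$, we may increase $b$ to $\tau$ without changing either bound. So assume $b\ge\tau$. Take $n'=\lceil(1-2\eta)n\rceil$ in Theorem 2, which leaves at most $\eta n$ errors. This proves the first bound, and also the second if $n'\le\varepsilon n$.

Otherwise, use the budget $\tau'=(\tau-c_0)n/n'$. It lies in $[\tau/2,\tau/\varepsilon]$, so Theorem 2 applies after enlarging $C$. The total cost is at most $n'\tau'+c_0n=n\tau$. The size is at most

$$\tfrac12(1-2\eta-\alpha)_+\,n+\tfrac12+\frac{c_0n}{2b}+\varepsilon n.$$

Since $b\ge C$, the claim follows for large $C$. ∎

## 5 Fundamental Limits to the Size of Fast Networks

We construct one dataset that is hard for all networks and all budgets at once.

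**Theorem 3.** *There is an absolute constant $c$ with the following property. For all $p\ge1$ and $b\ge\log n$, there is a dataset containing $\lfloor n/2\rfloor$ disjoint pairs of points such that every network in any of the three classes has size*

$$W\ \ge\ \sum_{i\in J}\Bigl(1-\frac{t_i}{b}\Bigr)_+-\frac{c\,n\log n}{b}.\tag{3}$$

*Here $J$ is the set of pairs whose two points are both recalled, and $t_i$ is the smaller of the two costs in pair $i$.*

We use the following lemma, proved in Appendix C. Signs take the values $-1$, $0$, and $1$.

**Lemma 1.** *Let $K,W$ be positive integers. Let $P_1,\dots,P_m\in\mathbb Q[g,w_1,\dots,w_W]$ have total degrees at most $\Delta_1,\dots,\Delta_m$, where $1\le\Delta_i\le K$. The number of tuples $(g_1,\dots,g_m)\in\{1,\dots,K\}^m$ for which some $w\in\mathbb R^W$ satisfies*

$$\operatorname{sign}P_i(g_i,w)\ne\operatorname{sign}P_i(g_i+1,w)\quad\text{for all }i\tag{4}$$

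*is at most $16^m(2WK)^W\prod_i\Delta_i$.*

*Proof of Theorem 3.* Put $M=\lfloor2^b/n\rfloor$ and $K=nM$, so that $2^{b-1}\le K\le2^b$. For $1\le i\le\lfloor n/2\rfloor$, choose $g_i$ independently and uniformly from $\{(2i-2)M+1,\dots,(2i-1)M\}$. On the first coordinate axis, give $g_i/K$ the label 0 and $(g_i+1)/K$ the label 1. If $n$ is odd, add the origin with label 0. This is a valid dataset.

The bound (3) is trivial for $W>n$, so let $W\le n$. The *skeleton* of a network is its description with the weights replaced by indeterminates from $w_1,\dots,w_W$. All input coordinates but the first can be replaced by a single zero signal. A network has at most $W$ units, so there are $n^{O(n)}$ skeletons.

Fix a skeleton and consider an input $g/K>0$. The computation is a sequence of binary tests: one for each executed gate, and one for the positivity of the argument of each executed neuron. In a feedforward network we process the neurons in a fixed topological order and test only the active ones. The earlier outcomes determine which neurons are active.

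Given the earlier outcomes, each test is decided by the sign of a rational polynomial in $(g,w)$, and the output is also such a polynomial. A weighted sum raises the largest degree by at most one, and a product at most doubles it. After $\mu$ products, all degrees are therefore at most $(n+1)2^\mu$.

Let $i\in J$. The two points of the pair share an initial string of $s_i$ outcomes, after which they either disagree on a test or halt with outputs 0 and 1. Let $P_i$ be the polynomial of that test in the first case, and the output minus $\frac12$ in the second. Then $P_i$ satisfies (4), and it is determined by the skeleton and the shared string. If $\mu_i$ products have been executed by this point, then $s_i+\mu_i\le t_i$.

Let $J'=\{i\in J:(n+1)2^{t_i}\le K\}$. Call $\bigl(W,J',(s_i,\mu_i)_{i\in J'}\bigr)$ the *profile* of the network on the dataset. Since $s_i,\mu_i\le n$, there are $n^{O(n)}$ possible profiles.

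Fix a profile. We sum over skeletons and shared strings, and apply Lemma 1 with $\Delta_i=(n+1)2^{\mu_i}$. The probability that some network has this profile is at most

$$n^{O(n)}(2WK)^W\prod_{i\in J'}\frac{16(n+1)2^{s_i+\mu_i}}{M}\ \le\ n^{O(n)}\,2^{\,bW-\sum_{i\in J'}(b-s_i-\mu_i)}.$$

By a union bound over profiles, there is a dataset on which every network satisfies

$$\sum_{i\in J'}(b-s_i-\mu_i)\le bW+O(n\log n).$$

For $i\in J'$ we have $(b-t_i)_+\le b-s_i-\mu_i$. For $i\in J\setminus J'$ we have $(b-t_i)_+\le1+\log(n+1)$. Summing and dividing by $b$ gives (3). ∎

The two directions now combine into our main result.

**Corollary 2.** *For every $\varepsilon>0$ there is $C$ such that, under (1), for all $b>0$ and $\eta\in[0,\frac12]$, and in all three classes,*

$$\Bigl|\frac{W_{\rm per}}n-\frac{(1-2\eta)(1-\alpha)_+}2\Bigr|\le\varepsilon,\qquad\Bigl|\frac{W_{\rm sum}}n-\frac{(1-2\eta-\alpha)_+}2\Bigr|\le\varepsilon.$$

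*Proof.* Corollary 1 gives the upper bounds. The lower bounds are trivial for $\alpha\ge1$. Otherwise $b>C\log n$, and the last term in (3) is at most $cn/C$. Moreover, $|J|\ge\lfloor n/2\rfloor-\eta n$. Under the per-input constraint, each summand in (3) is at least $1-\alpha$. Under the sum constraint, $\sum_{i\in J}t_i\le n\tau/2$, so the sum in (3) is at least $|J|-\alpha n/2$. ∎

For example, fix $p$ and let $\delta=n^{-\beta}$ for a large constant $\beta$. Without a budget, $O_{\beta,p}(\sqrt{n\log n})$ weights suffice for perfect recall [6]. With the budget $\frac\beta2\log n$, the optimal size is $(\frac14\pm\varepsilon)n$. Doubling this budget brings it to at most $\varepsilon n$.

Theorem 3 also applies when there is no budget, because $t_i\le W$. For perfect recall it gives

$$W\ge\frac{\lfloor n/2\rfloor\,b-cn\log n}{b+n/2}.$$

When $b/n$ is a large constant, this raises the constant $\frac16$ of [8] arbitrarily close to $\frac12$, even for architectures that depend on the data.

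## 6 Conclusions and Discussions

We have determined the worst-case size of a memorizing conditional network up to an additive $o(n)$. A weight is worth $b$ binary digits, an executed unit is worth one, and a pair of nearby points with opposite labels requires $b$ digits from these two sources together. For perfect recall, the linear size of the network in [1] is therefore unavoidable when $\alpha$ is bounded away from 1 from below. A sum constraint helps to first order only when errors are allowed. At $\eta=\frac14$ and $\alpha=\frac12$, for instance, it reduces the size from about $n/8$ to $o(n)$.

Our results do not identify the lower-order term, which is the whole size when $\alpha\ge1$. The exact constants concern executed units, while the number of arithmetic operations in our construction is larger by a factor depending on $\varepsilon$. We also place no limit on the precision of the weights. Finding the corresponding constants for bounded precision, or for labels with $\Theta(b)$ bits, is a natural next problem.

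## Appendix A: Proof of Theorem 1

**Step-1: A covering.** Let $\rho=2N^{-k}=2H/Q\le1$. Choose a matrix $G\in[0,1)^{a\times k}$ and a point $y\in\mathbb R^a/\mathbb Z^a$ independently and uniformly. For each $v\in\{0,\dots,H-1\}^k$, consider the event that $y\in Gv+[0,\rho)^a$ modulo $\mathbb Z^a$.

These events have probability $\rho^a$ and are pairwise independent. Indeed, $y-Gv$ is uniform and independent of $G$, while $G(v-v')$ is uniform on the torus for $v\ne v'$. The number $X$ of events that occur has mean $H^k\rho^a=2^a$. Hence

$$\Pr(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac{2^a}{1+2^a}>\frac12.$$

Fix $G$ for which the union $U$ of these cubes has measure greater than $\frac12$. Then $U$ meets every translate of itself. Consequently, every $z\in\mathbb R^a$ can be written as

$$z=q+Gv+r,\qquad q\in\mathbb Z^a,\quad v\in\mathbb Z^k,\quad\|v\|_\infty<H,\quad\|r\|_\infty\le\rho.\tag{5}$$

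**Step-2: The expansion.** Let $P=[\,I_a\ \ G\,]$. Given $y\in\mathbb R^a$ with $\|y\|_\infty\le2h^2$, apply (5) to $z=Hy$, and let $d\in\mathbb Z^h$ consist of $q$ followed by $v$. Then

$$y=\frac{Pd}{H}+\frac{y'}Q,\qquad\|y'\|_\infty\le2,\qquad\|d\|_\infty\le2h^2H+kH+1\le3h^2H.$$

Since $\|Pe\|_\infty\le2h^2$, we can start from $y=Pe$ and iterate. This gives $Pe=P\sum_td_t/(HQ^t)$. Thus $e-\sum_td_t/(HQ^t)$ lies in the kernel of $P$. It equals $A\theta$, where $A=\left[\begin{smallmatrix}-G\\I_k\end{smallmatrix}\right]$ and $\theta$ consists of its last $k$ components. Finally, $\|\theta\|_\infty\le2h+6h^2\le8h^2$. ∎

## Appendix B: Proof of Theorem 2

Increasing $b$ if necessary, assume $\alpha\le1$. Put $h=\lceil10/\varepsilon\rceil$ and $m=\lceil C_0\tau\rceil$. We will choose $C_0$ large in terms of $h$, and then $C$ large in terms of both.

We use three elementary devices for an affine expression $z$ in existing variables.

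- Its value can be stored in the two neurons $\phi(z)$ and $\phi(-z)$.
- We can branch on $z\ge0$ using the gate $\phi(1+z)\ge1$.
- Since $z$ takes finitely many values on the dataset, $\chi(z)=\phi(1-\Lambda\phi(-z))$ is the indicator of $z\ge0$ there, once $\Lambda$ is large.

Throughout, $\Lambda$ denotes a sufficiently large number, which may depend on the dataset.

**Step-1: Projection and routing.** Choose $\omega$ uniformly from $[-1,1]^p$. A difference $x-x'$ of two data points has a component of magnitude at least $\delta/\sqrt p$. Hence $|\omega^T(x-x')|<\delta/(n^2\sqrt p)$ with probability at most $n^{-2}$. For some $\omega$ this happens for no pair. The neuron

$$u=\phi\Bigl(\frac12+\frac{\omega^Tx}{2\sqrt p}\Bigr)$$

then maps the data to $2^{-b'}$-separated points of $[0,1]$, where $b'=b+4\log n$.

One gate sends the $n-n'$ rightmost points to a leaf that outputs their majority label. Divide the other points into *buckets* of $m$ consecutive points, and each bucket into *groups* of $2h$ consecutive points. The last bucket, and the last group in each bucket, may be smaller. A balanced tree of gates finds the bucket at cost $O(\log n)$, using at most one gate per bucket.

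**Step-2: Two subnetworks without gates.**

**Lemma 2.** *Let a finite subset of $[0,1]$ be divided into $M$ consecutive groups, each with a record of $r\ge1$ nonnegative numbers. A network with $O(r\sqrt M)$ neurons and $(r+1)M+O(r\sqrt M)$ weights maps each point to the record of its group.*

*Proof.* Call the smallest point of a group its threshold. Arrange the groups row by row in an $s\times s$ array with $s=\lceil\sqrt M\rceil$, padding with dummy groups of threshold 2. Compute $\chi(u-t)$ for the first threshold $t$ of each row. Consecutive differences give the indicators $f_i$ of the row containing $u$.

For each column, and each of the $r+1$ fields consisting of the record and the threshold, use one neuron $\phi(\sum_iz_if_i)$. Here $z_i$ is the value of that field in row $i$ of the column. These neurons load the correct row using at most $(r+1)s^2$ weights.

Comparing $u$ with the loaded thresholds gives column indicators $f'_j$ in the same way. If $y_j$ is the loaded value of a field in column $j$, its correct value is $\phi(\sum_j\phi(y_j+\Lambda f'_j-\Lambda))$. All weights other than the loading weights number $O(rs)$. ∎

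**Lemma 3.** *Let $R\ge2$. A network with $(1+1/h)\log R+O(1)$ neurons and $O(h\log R)$ weights maps every $z$ within $\frac14$ of an integer $z^*\in[-R,R]$ to $z^*$.*

*Proof.* Let $s=\lceil\log R\rceil+2$ and $y_0=z+2^{s-1}+\frac14\in[0,2^s]$. Define

$$y_{i+1}=y_i-2\phi(y_i-2^{s-i-1}),\qquad i=0,\dots,s.$$

Then $y_{i+1}$ is either $y_i$ or $2^{s-i}-y_i$, and it lies in $[0,2^{s-i-1}]$. Each step preserves the distance to $\mathbb Z$, so $y_{s+1}$ is the distance from $y_0$ to $\mathbb Z$. Since $y_0-z^*-2^{s-1}\in[0,\frac12]$, we get $z^*=y_0-y_{s+1}-2^{s-1}$.

Each step uses one neuron. Store $y_i\ge0$ in an extra neuron whenever $h$ divides $i$. Every $y_i$ is then a linear combination of at most $h$ neurons, which gives the stated counts. ∎

**Step-3: Encoding a group.** In Steps 3 and 4, assume $\alpha\ge7/h$. Apply Theorem 1 with

$$a=\lfloor\alpha h\rfloor-6,\qquad k=h-a,\qquad N=\lceil2^{b'/h^3}\rceil.$$

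Then $Q^{h^2}\ge2^{b'}$, and $N\ge32h^3$ when $C$ is large.

Let $u_1<u_2<\cdots$ be the points of a group. Split the group at a widest gap, and repeat within each part until singletons remain. A *cluster* is a part with at least two points that arises in this process, including the whole group. If a cluster $I$ has widest gap $\gamma$, define its *level* $\ell(I)\in\{0,\dots,h^2\}$ by

$$Q^{-\ell(I)-1}<\gamma\le Q^{-\ell(I)}.$$

Levels do not decrease from parent to child, and $I$ has diameter at most $2hQ^{-\ell(I)}$.

Every cluster contains a point of even index. Let $u_{2j(I)}$ be the first such point, the *anchor* of $I$. A subcluster that contains the anchor of $I$ has the same anchor. The clusters with a given anchor therefore form a downward path, and each anchor is introduced only once.

Set $e_1=u_2$. Whenever a child $I'$ of $I$ introduces a new anchor, set

$$e_{j(I')}=Q^{\ell(I)}\bigl(u_{2j(I')}-u_{2j(I)}\bigr).$$

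Set unused components to zero, taking $e=0$ for a group with one point. Then $e\in[-2h,2h]^h$. Obtain $\theta$ and $d_t$ from (2), and put $d_t=0$ for $t<0$.

We define numbers $L_I$ and integers $D_{I,t}$ recursively. At the root they are $(A\theta)_1$ and $d_{t,1}$. A child that keeps its parent's anchor keeps these values. A child $I'$ of $I$ with new anchor index $j$ has

$$L_{I'}=L_I+Q^{-\ell(I)}(A\theta)_j,\qquad D_{I',t}=D_{I,t}+d_{t-\ell(I),j}.$$

By induction, and because there are at most $h$ anchors,

$$u_{2j(I)}=L_I+\sum_{t\ge0}\frac{D_{I,t}}{HQ^t},\qquad|D_{I,t}|\le3h^3H.\tag{6}$$

Moreover, every child cluster $I'$ of $I$ satisfies

$$D_{I',t}=D_{I,t}\qquad\text{for }t<\ell(I).\tag{7}$$

Let $z_{I,t}=L_I+\sum_{0\le s<t}D_{I,s}/(HQ^s)$. The diameter bound and (6) give

$$|u-z_{I,t}|\le2hQ^{-\ell(I)}+6h^3Q^{-t}\le8h^3Q^{-t}\qquad\text{for }u\in I,\ t\le\ell(I).\tag{8}$$

The gap at which $I$ is split is longer than $Q^{-\ell(I)-1}$. Its interior therefore contains a point

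$$z_{I,\ell(I)}+\lambda_IQ^{-\ell(I)-1}\tag{9}$$

with $\lambda_I\in\mathbb Z$. By (8), $|\lambda_I|\le8h^3Q$. List these fewer than $2h$ integers in preorder as $\lambda_0,\lambda_1,\dots$, and put $\zeta=\sum_i\lambda_iB^{-i}$, where $B=64h^3Q$.

The *type* of the group consists of the shape of its splitting tree, the levels, and the labels. There are $O_h(1)$ types. The *record* of the group consists of the numbers $\theta_j+8h^2$, the number $\zeta+B$, and the index of the type. It has $k+2$ nonnegative entries.

**Step-4: Decoding a group.** Each bucket first retrieves the record by Lemma 2. It then branches on the type, using $O_h(1)$ gates. All groups of that type in the bucket share the following decoder.

First recover the integers $\lambda_i$. Since $|\zeta-\lambda_0|\le\frac B{8(B-1)}\le\frac14$, Lemma 3 gives $\lambda_0$. Replace $\zeta$ by $B(\zeta-\lambda_0)$ and repeat. This costs at most $4h\log Q+O_h(1)\le4b'/h+O_h(1)$.

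Next descend the splitting tree. On entering a cluster $I$ that contains $u$, the decoder knows $D_{I,t}$ for all $t$ below the level of the parent, by (7). At the root it knows none. It computes the remaining $D_{I,t}$ with $t<\ell(I)$ in increasing order. For such $t$, (8) gives

$$\bigl|HQ^t(u-z_{I,t})-D_{I,t}\bigr|=HQ^t\,|u-z_{I,t+1}|\le8h^3H/Q\le\tfrac14.$$

The number $z_{I,t}$ is a linear combination of $\theta$ and the digits already known, with coefficients determined by the type. Hence Lemma 3 recovers $D_{I,t}$. The decoder then compares $u$ with (9) and enters the correct child. At a singleton it outputs the label.

Along any path, each index $t<h^2$ is rounded at most once. The descent therefore costs at most

$$h^2(1+1/h)\log H+O_h(1)\le(a+1)b'/h+O_h(1).$$

The total cost inside the bucket is at most $(a+5)b'/h+O_h(\sqrt m)$. All decoders of the bucket together have size $O_h(b')=O_h(\tau)$, since $b\le h\tau/7$.

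**Step-5: Small budgets.** If $\alpha<7/h$, use no compression. The type consists of the number of points and their labels. The record consists of the points of even index, padded to length $h$, and the index of the type. Testing $u\ge u_{2j}$ and $u\le u_{2j}$ for successive $j$ identifies the input. The decoders have size $O_h(1)$, and the cost inside the bucket is $O_h(\sqrt m)$.

**Step-6: Removing the gates.** For the feedforward version, we replace gates by switches, as in [1]. Give each tree vertex its own copies of the earlier variables that its subtree uses. These include a copy $\iota$ of the constant 1, which supplies all biases at that vertex. All these variables are nonnegative.

At a gate, compute its outcome $f\in\{0,1\}$ using $\chi$. Pass each required variable $v$ to the two children as $\phi(v+\Lambda f-\Lambda\iota)$ and $\phi(v-\Lambda f)$. On the dataset, the chosen child receives exact copies. The other child receives only zeros, so every neuron in its subtree is inactive. A final neuron adds the outputs of all leaves.

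Only $u$ and $\iota$ cross the gates of Step 1. Each bucket has $O_h(1)$ gates, each crossed by $O_h(1)$ variables. The conversion thus adds $O_h(1)$ weights per bucket and $O(\log n)+O_h(1)$ to the cost. The $n-n'$ points removed by the first gate still have absolute constant cost.

**Step-7: The total size and cost.** The leading term of Lemma 2 charges $k+3$ weights per group if $\alpha\ge7/h$, and $h+2$ otherwise. Both numbers are at most $(1-\alpha)h+10$. There are at most $n/m+1$ buckets, and $\sqrt m\le\tau$ for large $C$. The size is therefore at most

$$\Bigl(\frac{1-\alpha}2+\frac5h\Bigr)n'+O_h\Bigl(\frac n{C_0}+\tau\Bigr)+p.$$

By (1), this is at most $\frac12(1-\alpha)n'+\varepsilon n$ for suitable $C_0$ and $C$.

If $\alpha\ge7/h$, then $a+5\le\alpha h-1$, and the cost is at most

$$\tau-\frac bh+O(\log n)+O_h\bigl(\sqrt{C_0\tau}\bigr).$$

If $\alpha<7/h$, only the last two terms appear. Since $b\ge\tau\ge C\log n$, the cost is at most $\tau$ in both cases for large $C$.

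Finally, an input uses only the projection, one routing path, and at most one bucket of size $O_\varepsilon(\tau)$. This bounds the number of arithmetic operations. ∎

## Appendix C: Proof of Lemma 1

We use the critical point method (see [16]), keeping track of the individual degrees.

**Step-1: Generic constraints.** If (4) holds, then for each $i$ there are a sign $\sigma_i\in\{\pm1\}$ and an ordering $(y_i,y_i')$ of $g_i,g_i+1$ such that

$$\sigma_iP_i(y_i,w)>0\ge\sigma_iP_i(y_i',w).$$

Fix one of the $4^m$ choices of signs and orderings. Fix a witness $w$ for each of the finitely many tuples that fall under this choice. Choose numbers $0<\beta_i'<\beta_i$, smaller than all the positive values just displayed, with all $2m$ numbers algebraically independent over $\mathbb Q$. Each tuple then has a nonempty region $R\subset\mathbb R^W$ defined by the $2m$ constraints

$$\sigma_iP_i(y_i,w)\ge\beta_i,\qquad\sigma_iP_i(y_i',w)\le\beta_i'.\tag{10}$$

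For fixed $w$ and $i$, at most $\Delta_i$ values of $g_i$ satisfy (10). Indeed, any such value forces the polynomial $\sigma_iP_i(\cdot,w)-(\beta_i+\beta_i')/2$ to be nonzero and to have a root in $(g_i,g_i+1)$.

Choose a point of $R$ at which the set $E$ of tight constraints is maximal. Let $Z\subset\mathbb R^W$ be the set on which all constraints in $E$ hold with equality. The set $Z\cap R$ is closed in $Z$. It is also open in $Z$, because no other constraint is tight at any of its points. Thus $R$ contains an entire connected component of $Z$.

**Step-2: Counting components.** The set $Z$ is a fiber of a polynomial map $\mathbb R^W\to\mathbb R^{|E|}$ with rational coefficients. If $E$ is nonempty, the theorems of Sard and Tarski–Seidenberg show that the critical values form a null semialgebraic set defined over $\mathbb Q$. They therefore lie in the zero set of a nonzero rational polynomial. By algebraic independence, our fiber is regular. In particular, $|E|\le W$ and $Z$ is a smooth manifold.

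Let $\Pi_E$ be the product of the degree bounds $\Delta_i$ over the constraints in $E$. We claim that $Z$ has at most

$$2^W\,\Pi_E\,(WK)^{W-|E|}\tag{11}$$

components. This is clear if $E$ is empty. Otherwise, choose a point whose squared distance function has only nondegenerate critical points on $Z$. Almost every point has this property [17, Theorem 6.6]. Each component is closed, so it contains a critical point.

At a critical point, one of the at most $2^W$ maximal minors of the Jacobian of the equations is nonzero. Border this minor with the gradient of the squared distance and with each remaining column in turn. This gives $W-|E|$ polynomials of degree at most $WK$.

The remaining variables are local coordinates on $Z$. Up to a nonvanishing factor, the bordered minors are the partial derivatives of the squared distance in these coordinates. Together with the equations in $E$, they thus form a square system of which the critical point is a nonsingular solution. By Bézout's inequality, the number of nonsingular solutions is at most the product of the degrees. This proves (11).

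**Step-3: Counting tuples.** Fix one of the $4^m$ sets $E$. Suppose that $r_1$ indices have one constraint in $E$ and $r_2$ indices have two. Specify $g_i$ for these indices, in at most $K^{r_1+r_2}$ ways. This determines $Z$.

Next specify a component of $Z$, and fix a representative point in it. If the component lies in $R$, its representative satisfies (10). Each remaining $g_i$ then has at most $\Delta_i$ possible values.

The $r_2$ indices with two constraints each contribute one extra factor $\Delta_i\le K$ to $\Pi_E$. By (11), the number of tuples is at most

$$K^{r_1+r_2}\cdot2^W(WK)^{W-r_1-2r_2}\cdot K^{r_2}\prod_i\Delta_i\ \le\ (2WK)^W\prod_i\Delta_i.$$

Summing over the $16^m$ choices of signs, orderings, and $E$ proves the lemma. ∎
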